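\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Corollary]{corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Signal Planting Bound\\ for Multiple Collectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Users who edit their data in concert can teach a classifier to answer a chosen signal with a chosen label. Battiloro, Greiner, Nestor, Amezgar, and Dominici bounded from below the success of such Algorithmic Collective Action (ACA) when several collectives act at once. We give a short proof of their main theorem, the feature-label bound, with the same hypotheses and constants. The proof takes the mean of one function under the training mixture and needs no auxiliary lemma. The same function applies when collectives can edit only features. In that regime we show that the bound they state is false, and we prove a corrected bound whose coefficient is optimal for a single collective.
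\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that learns from its users' data gives those users some control over what it learns. Algorithmic Collective Action (ACA) studies how much control a coordinated group can obtain. When several groups act on one system, each has to overcome both the unedited data and the edits of groups that want a different outcome.

Battiloro et al.\ \cite[Theorem~1]{BGNAD} showed that these two obstacles contribute additively to a bound on a collective's probability of failure. This work starts from the observation that the training distribution is itself a sum, with one term for each source of data. The bound turns out to be that sum, applied to a suitable function.

\textbf{Related Works.} The signal planting problem, the two strategies studied here, and the notion of a suboptimal classifier are due to Hardt et al.\ \cite{Hardt}. Karan et al.\ studied two collectives experimentally \cite{KaranTwo} and then gave bounds for mixtures of several distributions, with a different dependence on suboptimality \cite{KaranSync}. Finite-sample guarantees, expressed through a margin at each feature value, appear in \cite{Gauthier} for one collective and in \cite{BGRNAD} for several. The closest work is \cite{BGNAD}, whose proof follows the two-step plan of \cite{Hardt}. It first builds a sufficient condition for the target to beat every other label at a given feature value. It then bounds the indicator that this condition fails by a ratio, and integrates the resulting likelihood ratios. We know of no simpler earlier proof of that theorem. We instead compare the firm's classifier with one competitor. Such comparisons are classical: they underlie the optimality of the Bayes rule and the error bound for plug-in rules \cite[Chapter~2]{DGL}. In the study of backdoor attacks, Wang et al.\ \cite{Wang} likewise control the risk on triggered inputs through the risk under the poisoned mixture.

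\textbf{Contribution.} We prove \cite[Theorem~1]{BGNAD} at full strength in a few lines, directly from the definitions (Theorem~\ref{thm:FL}). On the signals where a collective fails, we count records carrying the predicted label against records carrying the target, with an allowance for suboptimality. The total is nonnegative, and splitting it by source gives the theorem. The companion feature-only bound \cite[Theorem~2]{BGNAD} cannot be proved as stated: we give a counterexample with fifty users (Sec.~\ref{sec:example}). The same count yields a corrected version (Theorem~\ref{thm:FO}).

\section{The Model with Multiple Collectives}\label{sec:model}

We recall the setting of \cite{BGNAD}.

\textbf{Data and Population.} Features and labels range over finite sets $X$ and $Y$, and a \emph{record} is a pair in $Z=X\times Y$. The record of a user sampled from the population $\Omega$ has law $P_0$. For a distribution $Q$ on $Z$ and a set $A\subseteq X$, we abbreviate $Q(A\times Y)$ to $Q(A)$. Conditional probabilities $Q(y\mid x)$ are only considered where $Q(x)>0$.

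\textbf{Collectives, Strategies, and Masses.} The collectives $\Omega_1,\dots,\Omega_M$ are disjoint groups of users with masses $\alpha_c>0$ and total mass $\bar\alpha=\sum_c\alpha_c\le1$. Before editing, the records of each collective have law $P_0$. Collective $\Omega_c$ applies a strategy $h_c:Z\to Z$, after which its records have law $P_c$. A strategy may use randomness independent of the record. In that case probabilities include this randomness, and the image of a set means the set of possible outputs.

\textbf{Mixture Distribution.} The firm trains on
\begin{equation}\label{eq:mixture}
P=(1-\bar\alpha)P_0+\sum_{j=1}^M\alpha_jP_j .
\end{equation}

\section{Planting Signals in Classification}\label{sec:class}

\textbf{$\varepsilon$-suboptimal Classifier.} \cite{Hardt} Let $0\le\varepsilon<1/2$. The classifier $m:X\to Y$ is $\varepsilon$-suboptimal if, at each $x$, the label $m(x)$ maximizes some distribution $P'(\cdot\mid x)$ within total variation distance $\varepsilon$ of $P(\cdot\mid x)$. Ties may be broken arbitrarily. The bounds for $\Omega_c$ need this property only on its signal set $X_c^*$, specified below with each strategy.

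\textbf{Success.} Collective $\Omega_c$ has a feature map $g_c:X\to X$ and a target label $y_c^*$. Its success is
\[
S_c=\Pr_{x\sim P_0}\bigl[m(g_c(x))=y_c^*\bigr].
\]
Global success is measured by $S_{\min}=\min_cS_c$ or by $S_{\mathrm w}=\bar\alpha^{-1}\sum_c\alpha_cS_c$.

\textbf{Unique Signals.} \cite{Hardt,BGNAD} The signals are $(\xi_c,\xi)$-unique if $P_0(X_c^*)\le\xi_c$ and $P_j(X_c^*)\le\xi$ for every collective $c$ and every other collective $j$.

\textbf{Target Alignment.} \cite{BGNAD} We call $\Omega_j$, for $j\ne c$, an \emph{ally} of $\Omega_c$ if $y_j^*=y_c^*$ and a \emph{rival} otherwise. The total mass of the allies is denoted by $\beta_c$, so the rivals have mass $\bar\alpha-\alpha_c-\beta_c$.

\textbf{Suboptimality Gap.} \cite{Hardt} The largest lead that a label has over the target on the signal set, before editing, is
\[
\Delta_c=\max_{x\in X_c^*}\ \max_{y\in Y}\ \bigl(P_0(y\mid x)-P_0(y_c^*\mid x)\bigr)\ \ge 0 .
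\]
If $P_0(X_c^*)=0$, we put $\Delta_c=0$.

\textbf{Feature-label Signal Strategy.} Each collective plants its signal in all of its records and relabels them:
\begin{equation}\label{eq:FL}
h_c(x,y)=(g_c(x),y_c^*),\qquad X_c^*=g_c(X).
\end{equation}
The following statement is \cite[Theorem~1]{BGNAD}.

\begin{restatable}{theorem}{FLBound}\label{thm:FL}
Suppose that the collectives play \eqref{eq:FL}, the signals are $(\xi_c,\xi)$-unique, and $m$ is $\varepsilon$-suboptimal. Then, for every $c$,
\begin{equation}\label{eq:boundFL}
S_c\ \ge\ 1-\xi_c\cdot\frac{\Delta_c+2\varepsilon}{1-2\varepsilon}\cdot\frac{1-\bar\alpha}{\alpha_c}
-\xi\cdot\frac{1+2\varepsilon}{1-2\varepsilon}\cdot\frac{\bar\alpha-\alpha_c-\beta_c}{\alpha_c}.
\end{equation}
\end{restatable}

\textbf{Proof.} Given in Appendix~\ref{app:proofs}.

\textbf{Feature-only Signal Strategy.} Each collective plants its signal only in the records that already carry its target:
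\begin{equation}\label{eq:FO}
h_c(x,y)=\begin{cases}(g_c(x),y)&\text{if }y=y_c^*,\\ (x,y)&\text{if }y\ne y_c^*,\end{cases}
\qquad X_c^*=g_c\bigl(\operatorname{supp}P_0(\cdot\mid y=y_c^*)\bigr).
\end{equation}

\begin{restatable}{theorem}{FOBound}\label{thm:FO}
Suppose that the collectives play \eqref{eq:FO}, the signals are $(\xi_c,\xi)$-unique, and $m$ is $\varepsilon$-suboptimal. If $P_0(y_c^*\mid x)\ge p_c$ for all $x$, where $0<p_c\le(1+2\varepsilon)/2$, then
\begin{equation}\label{eq:boundFO}
S_c\ \ge\ 1-\xi_c\cdot\frac{(1-\bar\alpha)(1+2\varepsilon-2p_c)+U_c}{(1-2\varepsilon)\,\alpha_cp_c}
-\xi\cdot\frac{1+2\varepsilon}{1-2\varepsilon}\cdot\frac{\bar\alpha-\alpha_c-\beta_c}{\alpha_cp_c},
\end{equation}
where $U_c=(\alpha_c+\beta_c)(1+2\varepsilon)(1-p_c)$.
\end{restatable}

\textbf{Proof.} Given in Appendix~\ref{app:proofs}.

The term $U_c$ accounts for the records that $\Omega_c$ and its allies leave unedited. The statement in \cite[Theorem~2]{BGNAD} has $2\varepsilon\bar\alpha$ in its place, and Sec.~\ref{sec:example} refutes that version. For one collective, no smaller value than $U_c$ is possible.

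\begin{restatable}{proposition}{Sharp}\label{prop:sharp}
Let $M=1$. For all $0<\alpha_1<1$, $0\le\varepsilon<1/2$, and $0<p_1\le(1+2\varepsilon)/2$, some instance of Theorem~\ref{thm:FO} with $\xi_1>0$ attains equality in \eqref{eq:boundFO}.
\end{restatable}

\textbf{Proof.} Given in Appendix~\ref{app:proofs}.

\textbf{Discussion.} Both theorems come from the inequality $\E_P\varphi\ge0$, where
\[
\varphi(x,y)=\ind{x\in F}\,\bigl(\ind{y=m(x)}-\ind{y=y_c^*}+2\varepsilon\bigr),
\qquad F=\{x\in X_c^*:m(x)\ne y_c^*\}.
\]
This choice removes both steps of the earlier proof. Only the label that $m$ actually predicts is compared with the target, so no sufficient condition for success has to be built and ties need no attention. The failure probability is, up to a constant, the collective's own term in $\E_P\varphi$ under \eqref{eq:FL}, so no indicator has to be bounded by a ratio and no likelihood ratio appears. What the two proofs share is the fact that a perturbation of size $\varepsilon$ moves a difference of two probabilities by at most $2\varepsilon$. The short proof also shows which hypotheses can be changed.
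\begin{description}
\item[(Rivals)] Only the inequality $P_j(X_c^*)\le\xi$ is used about a rival, so rivals may play arbitrary strategies.
\item[(Classifier)] For $\varepsilon=0$, the mean $\E_P\varphi$ is the accuracy of $m$ minus the accuracy of the competitor that answers $y_c^*$ on $F$ and agrees with $m$ elsewhere. If we assume only that the accuracy of $m$ under $P$ is within $\delta$ of the best possible, then $\E_P\varphi\ge-\delta$. Hence \eqref{eq:boundFL} holds with $\varepsilon=0$ and an additional term $-\delta/\alpha_c$, with no pointwise assumption on $m$.
\item[(Unedited Records)] Gauthier et al.\ \cite{Gauthier} observed that records left in place by \eqref{eq:FO} work against the collective, and proposed moving them off the signal set; see also \cite{BGRNAD}. If $\Omega_c$ and its allies all move these records outside $X_c^*$, then $\varphi$ vanishes on them and \eqref{eq:boundFO} holds with $0$ in place of $U_c$. The bound stated in \cite{BGNAD} is therefore valid for this modified strategy.
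\end{description}

Taking a minimum or a weighted average over $c$ gives the global bounds.

\begin{corollary}\label{cor:global}
Suppose that the hypotheses of Theorem~\ref{thm:FL}, or those of Theorem~\ref{thm:FO}, hold for every $c$, and write the corresponding bound as $S_c\ge1-L_c$. Then
\[
S_{\min}\ge1-\max_cL_c,\qquad S_{\mathrm w}\ge1-\frac1{\bar\alpha}\sum_{c=1}^M\alpha_cL_c .
\]
\end{corollary}

Since $L_c\ge0$ and $\alpha_c\le1$, this implies \cite[Corollary~1]{BGNAD}, where the last sum appears without the weights $\alpha_c$.

\section{A Counterexample in the Feature-only Regime}\label{sec:example}

Let $X=\{a,b\}$ and $Y=\{0,1\}$. Among fifty equally weighted users, twenty form a single collective. It has target $y_1^*=1$ and plays \eqref{eq:FO} with $g_1(a)=g_1(b)=a$. The numbers of records are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $(a,0)$ & $(a,1)$ & $(b,0)$ & $(b,1)$\\
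\midrule
Other users & 9 & 6 & 9 & 6\\
Collective, before editing & 6 & 4 & 6 & 4\\
Collective, after editing & 6 & 8 & 6 & 0\\
\midrule
Training data & 15 & 14 & 15 & 6\\
\bottomrule
\end{tabular}
\end{center}
The unique Bayes classifier predicts $0$ everywhere, so $S_1=0$. Every hypothesis of \cite[Theorem~2]{BGNAD} holds, with $\varepsilon=0$, $\alpha_1=\bar\alpha=2/5$, $p_1=2/5$, $X_1^*=\{a\}$, and $\xi_1=1/2$. There are no rivals, so that statement asserts
\[
S_1\ \ge\ 1-\frac12\cdot\frac{(3/5)(1/5)}{(2/5)(2/5)}=\frac58,
\]
which is false. The error is in inequality (17) of \cite{BGNAD}, whose right-hand side omits the records that collectives leave unedited. Here these are the collective's six records $(a,0)$, and they decide the prediction at $a$. The feature-label theorem is unaffected, because \eqref{eq:FL} edits every record of a collective.

\section{Future Directions}

Our proofs discard the help that allies provide on $F$. They also use uniqueness in one direction only, although it further limits how often $\Omega_c$ lands on a rival's signal set. It would be useful to know the best bounds that take both effects into account, since Proposition~\ref{prop:sharp} concerns only $M=1$. Another question is whether a comparison with one competitor also shortens the analysis of erasing \cite{Hardt} and unplanting \cite{Gauthier,BGRNAD} signals.

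\section{Conclusion}

The feature-label bound of \cite{BGNAD} expresses that one function has nonnegative mean under the training mixture. Its two penalties bound the contributions of the unorganized users and of the rivals to that mean. In the feature-only regime the same computation reveals a further contribution, from the records that a collective and its allies leave unedited, and including it repairs the bound.

\appendix
\section{Proofs}\label{app:proofs}

\FLBound*
\begin{proof}
Let $F=\{x\in X_c^*:m(x)\ne y_c^*\}$, so that $P_c(F)=1-S_c$, and let
\[
\varphi(x,y)=\ind{x\in F}\,\bigl(\ind{y=m(x)}-\ind{y=y_c^*}+2\varepsilon\bigr).
\]
Under $P$, the mean of $\varphi$ given $x\in F$ is
\begin{equation}\label{eq:nonneg}
P(m(x)\mid x)-P(y_c^*\mid x)+2\varepsilon\ \ge\ P'(m(x)\mid x)-P'(y_c^*\mid x)\ \ge\ 0 .
\end{equation}
Under $P_0$ the same conditional mean is at most $\Delta_c+2\varepsilon$, and $P_0(F)\le\xi_c$. On records labeled $y_c^*$ we have $\varphi=-(1-2\varepsilon)\ind{x\in F}$, so $\varphi$ has mean $-(1-2\varepsilon)(1-S_c)$ for $\Omega_c$ and mean at most $0$ for an ally. For a rival $\Omega_j$ its mean is at most $(1+2\varepsilon)P_j(F)\le(1+2\varepsilon)\xi$. Adding these means with the weights in \eqref{eq:mixture},
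\[
0\ \le\ \E_P\varphi\ \le\ (1-\bar\alpha)(\Delta_c+2\varepsilon)\xi_c-\alpha_c(1-2\varepsilon)(1-S_c)+(\bar\alpha-\alpha_c-\beta_c)(1+2\varepsilon)\xi .
\]
Dividing by $\alpha_c(1-2\varepsilon)>0$ gives \eqref{eq:boundFL}.
\end{proof}

\FOBound*
\begin{proof}
Define $F$ and $\varphi$ as above. Again $\E_P\varphi\ge0$ by \eqref{eq:nonneg}, and the mean of $\varphi$ for a rival is at most $(1+2\varepsilon)\xi$. Under $P_0$, the mean of $\varphi$ given $x\in F$ is at most $(1-p_c)-p_c+2\varepsilon$. This number is nonnegative by hypothesis, so $\E_{P_0}\varphi\le(1+2\varepsilon-2p_c)\xi_c$.

Now let $\Omega_j$ be $\Omega_c$ or an ally, and draw $(x,y)\sim P_0$. Separating the unedited records from the edited ones,
\[
\E_{P_j}\varphi\ \le\ (1+2\varepsilon)\Pr[x\in F,\ y\ne y_c^*]-(1-2\varepsilon)\Pr[g_j(x)\in F,\ y=y_c^*].
\]
The first probability is at most $(1-p_c)\xi_c$. For an ally we drop the second term. For $j=c$ the second probability is at least $p_c\Pr[g_c(x)\in F]$. This equals $p_c(1-S_c)$, because $p_c>0$ implies that $g_c(x)\in X_c^*$ almost surely. Adding with the weights in \eqref{eq:mixture},
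\[
0\ \le\ \bigl[(1-\bar\alpha)(1+2\varepsilon-2p_c)+U_c\bigr]\xi_c-\alpha_cp_c(1-2\varepsilon)(1-S_c)+(\bar\alpha-\alpha_c-\beta_c)(1+2\varepsilon)\xi .
\]
Dividing by $\alpha_cp_c(1-2\varepsilon)>0$ gives \eqref{eq:boundFO}.
\end{proof}

\Sharp*
\begin{proof}
Write $\alpha=\alpha_1$, $p=p_1$, and $D=(1-2\varepsilon)\alpha p>0$. For $M=1$, the bound \eqref{eq:boundFO} reads $S_1\ge1-\xi_1K/D$, where
\[
K=(1-\alpha)(1+2\varepsilon-2p)+\alpha(1+2\varepsilon)(1-p)=(1+2\varepsilon-2p)+D\ \ge\ D .
\]
Set $\xi_1=D/K\in(0,1]$, so that the right-hand side of the bound is $0$. Take $X$, $Y$, $g_1$, and $y_1^*$ as in Sec.~\ref{sec:example}, with $P_0(a)=\xi_1$ and $P_0(1\mid x)=p$ for all $x$. A population realizing this consists of two copies of $Z$, weighted by $\alpha P_0$ and $(1-\alpha)P_0$, the first being the collective. Then $P(a,0)=(1-p)\xi_1$ and $P(a,1)=(1-\alpha)p\,\xi_1+\alpha p$, so
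\[
(1+2\varepsilon)P(a,0)-(1-2\varepsilon)P(a,1)=\xi_1K-D=0 .
\]
Thus $P(1\mid a)=1/2+\varepsilon$, and the uniform distribution on $Y$ is within distance $\varepsilon$ of $P(\cdot\mid a)$. The classifier that predicts $0$ at $a$ and a most likely label at $b$ is therefore $\varepsilon$-suboptimal, and it gives $S_1=0$.
\end{proof}

\end{document}
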